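# Weighted target set selection on graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted target set selection (WTSS) problem asks for a cheapest set of nodes whose activation spreads to an entire network. On trees and cycles it has linear-time algorithms and tight, compact formulations. We study how much of this survives on graphs of treewidth $w$, allowing neighbors to exert unequal influence. For every $\rho>1$, we give a $\rho$-approximation algorithm that runs in $f(w)L^{O(1+w/\log\rho)}$ time, where $L$ is the input length. This yields a polynomial-time approximation scheme for each fixed $w$, and a fixed-parameter algorithm with ratio $2^w$. Under the exponential time hypothesis, the exponent is optimal up to a factor polylogarithmic in $w$ and $w/\log\rho$. We also prove an unconditional bound for linear formulations whose constraints do not depend on the weights. If $w\ge5$ and $w/\log\rho$ exceeds an absolute constant, then integrality gap $\rho$ requires $n^{\Omega(w/\log\rho)}$ inequalities on some $n$-node instances. Both lower bounds hold with equal influence when $\rho\ge2$, and use unequal influence when $\rho<2$.

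**KEYWORDS**

approximation algorithms, extended formulations, influence maximization, parameterized complexity, social networks, treewidth

## 1 | INTRODUCTION

In the weighted target set selection (WTSS) problem, the input is a connected graph $G=(V,E)$ with $n\ge2$ nodes. Each node $v$ has a positive integer threshold $g_v$ and a positive integer weight $b_v$. A chosen set of nodes is activated, after which any node with at least $g_v$ active neighbors becomes active as well. The chosen set is a *target set* if all nodes eventually become active, and we seek a target set of minimum weight. Unit weights give the target set selection (TSS) problem of Chen [8]. In the version with *unequal influence*, an active node $u$ contributes a positive integer $a_{uv}$ to its neighbor $v$, and $v$ becomes active when these contributions reach $g_v$. *Equal influence* is the case $a_{uv}=1$. All numbers are written in binary.

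Raghavan and Zhang [22] solved the WTSS problem with equal influence on trees and cycles, and described its polytope in both cases. Their aim was to obtain strong formulations for larger classes, motivated in part by the tree-like structure of social networks. They proposed more complex graphs and unequal influence as the next subjects of study. With unequal influence, the problem is NP-hard already on stars [21].

Treewidth is the usual measure of how far a graph is from a tree. Ben-Zwi et al. [5] solved the TSS problem in $n^{O(w)}$ time on graphs of treewidth $w$. They also showed that the exponent must grow with $w$ under the exponential time hypothesis (ETH). Ehard and Rautenbach [11] gave a $(w+1)$-approximation for the TSS problem, and Chu and Lin [9] obtained ratio $1+(w+1)/(C+1)$ in $n^{C+O(1)}$ time, given a tree decomposition. Both algorithms add whole separators to the target set, which can be arbitrarily expensive when nodes have weights. The rounded dynamic programs of Lampis [17] satisfy counting constraints only approximately. As noted in [9], this is a serious obstacle here, since one missed threshold can stop the cascade.

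To our knowledge, no ratio depending only on $w$ was known for the WTSS problem in fixed-parameter time. Nor was an approximation scheme known for unequal influence on graphs of bounded treewidth. The latter problem contains the covering form of the multidimensional knapsack problem (see [10,13] for the packing form), but its number of constraints is unbounded.

### 1.1 | Our contributions and the plan of the paper

Throughout, $L$ is the input length, logarithms have base two, and the constants in $O(\cdot)$ are absolute. The letter $f$ denotes a computable function that may change from one use to the next.

Our main result is that the cost of achieving ratio $\rho$ is governed by $w/\log\rho$. In Section 2, we give a $(1+\varepsilon)$-approximation in $f(w)L^{O(w/\varepsilon)}$ time. In Section 3, we apply it in layers to obtain any ratio $\rho>1$ in $f(w)L^{O(1+w/\log\rho)}$ time. Both algorithms allow unequal influence and meet every threshold exactly.

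In Section 4, we show under ETH that this exponent is nearly optimal, using unequal influence for ratios below two. In particular, the best ratio achievable in $f(w)L^{O(1)}$ time lies between $2^{w/\log^{O(1)}w}$ and $2^w$, even with equal influence. For unit weights, ratio $w+1$ is achievable [11], so under ETH weights make the best ratio exponentially worse.

In Section 5, we prove the corresponding lower bound for weight-independent linear formulations, with no complexity assumption and no logarithmic loss. For large $w$ and equal influence, tight formulations need $n^{\Omega(w)}$ inequalities in the worst case, and formulations of any fixed polynomial size have a gap exponential in $w$. Section 6 concludes. Two proofs are deferred to the appendices.

## 2 | APPROXIMATION SCHEME FOR THE WTSS PROBLEM

We present the algorithm in a slightly more general model, because Section 3 applies it after parts of the graph have been contracted.

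### 2.1 | Influence systems

An *influence system* has a set of nodes with thresholds $g_v$, some of which are declared *external*, and a set of *atoms*. Each atom $\alpha$ has a node set $V(\alpha)$ and a finite set of *options*. Every nonexternal node belongs to at least two atoms. An option $o$ of $\alpha$ has an integer weight $b(o)\ge0$ and a table of integers $s_o(v,A)\ge0$, for $v\in V(\alpha)$ and $A\subseteq V(\alpha)$, that is nondecreasing in $A$. The entry is the influence supplied to $v$ when $A$ is active. Nodes of $A$ outside $V(\alpha)$ are ignored, and $s_o(v,A)=0$ for $v\notin V(\alpha)$.

For a set $P$ of atoms, let $V(P)$ be the union of their node sets. The *boundary* $\partial P$ consists of the nodes of $V(P)$ that are external or belong to an atom outside $P$. The remaining nodes of $V(P)$ are *inner*. A *selection* $X$ on $P$ is a set of options containing at least one from each atom of $P$. It is *simple* if it contains exactly one from each. Its weight $b(X)$ is the sum of the weights of its options, and its supply is

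$$s_X(v,A)=\sum_{\alpha\in P}\ \max\{s_o(v,A): o\in X\text{ is an option of }\alpha\}.$$

For $A\subseteq\partial P$, the closure $\mathrm{cl}_X(A)$ is obtained from $A$ by repeatedly adding inner nodes whose supply from the current set reaches their threshold. We call $X$ *admissible* if $\mathrm{cl}_X(\partial P)=V(P)$. Define

$$\phi_X(v,A)=s_X\bigl(v,\mathrm{cl}_X(A\cap\partial P)\bigr)\qquad\text{for }v\in\partial P,$$

and $\phi_X(v,A)=0$ for other $v$. If $X$ and $Y$ are admissible on $P$, then by monotonicity $X\cup Y$ is admissible and

$$\phi_{X\cup Y}\ge\max\{\phi_X,\phi_Y\}.\tag{1}$$

When a linear order $\pi$ is written in place of $A$, it stands for the set of predecessors of $v$. We say that $X$ *delivers* a vector $z$ under $\pi$ if $X$ is admissible and $\phi_X(v,\pi)\ge z(v)$ for all $v\in\partial P$.

A family $\mathcal F$ of admissible selections is a *$\rho$-cover* of $P$ if the following holds. For every simple admissible $X$ and every order $\pi$ of $\partial P$, some $Y\in\mathcal F$ with $b(Y)\le\rho\, b(X)$ delivers $\phi_X(\cdot,\pi)$ under $\pi$.

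A WTSS instance is a system without external nodes. Each node $v$ gives an atom with two options: one has weight $0$ and supplies nothing, and the other has weight $b_v$ and supplies $g_v$ to $v$. Each edge gives an atom with one option of weight $0$, which passes the influence of an active end to the other end. The admissible selections on all atoms correspond to the target sets. Hence, the lightest member of a $\rho$-cover is a $\rho$-approximation.

The next lemma is the principle behind the exact algorithm of [5].

**Lemma 1.** *Let $P$ be partitioned into $P_1,\dots,P_r$, and let $W=\bigcup_i\partial P_i$. Let $X_i$ be a selection on $P_i$, and let $\pi$ be an order of $\partial P$. Then $X=\bigcup_iX_i$ delivers $z$ under $\pi$ if and only if every $X_i$ is admissible and $\pi$ extends to an order $\tau$ of $W$ with*

$$\sum_i\phi_{X_i}(v,\tau)\ \ge\ \begin{cases}z(v),&v\in\partial P,\\ g_v,&v\in W\setminus\partial P.\end{cases}\tag{2}$$

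*Proof.* Suppose the conditions hold. Turn on the nodes of $W$ in the order $\tau$. Before each step and after the last, take the closure within each $P_i$. When its turn comes, node $v$ receives the left-hand side of (2). Thus, each node of $W\setminus\partial P$ has reached its threshold when it is turned on. By induction, the active set always lies in $\mathrm{cl}_X(A)$, where $A$ is the part of $\partial P$ turned on so far. At the end all nodes are active, so $X$ delivers $z$.

Conversely, suppose $X$ delivers $z$. Turn on $\partial P$ in the order $\pi$. Before each step and after the last, activate inner nodes of $P$ one at a time for as long as possible. All nodes become active, and we let $\tau$ be the resulting order of $W$. At every moment, the active nodes of $V(P_i)$ lie in the $X_i$-closure of the active part of $\partial P_i$. Hence, $X_i$ is admissible. Also, the left-hand side of (2) is at least the supply of $v$ just before its activation, which proves (2). ■

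### 2.2 | Pieces and splits

Let the atoms be the leaves of a rooted tree $T$ in which every internal vertex has two children. Write $M(x)$ for the set of atoms below a vertex $x$. A *piece* is a nonempty set of the form $M(x)$ or $M(x)\setminus M(x')$, where $x'$ is a descendant of $x$. We always take $x$ as low as possible, and call it the *top* of the piece. We identify a piece having one atom with that atom. The *width* of $T$ is the largest size of the boundary of a piece.

For a WTSS instance of treewidth at most $w$, a tree of depth $O(\log n)$ and width at most $6w+6$ can be found in $f(w)n^{O(1)}$ time. By [6,7], we can compute a binary tree decomposition of depth $O(\log n)$ with bags of size at most $3w+3$. Assign each atom to a bag containing its nodes, and attach to each bag a balanced binary tree on its atoms. Then make the tree binary, delete empty branches, and suppress vertices with one child. Each $\partial M(x)$ lies in a bag, so the boundary of a piece lies in two bags.

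Let $Q$ be a piece with top $x$ that is not an atom. Let $y$ be a vertex of the subtree of $x$ with $M(y)\cap Q\ne\emptyset$. The *split* of $Q$ at $y$ has the following parts, with empty parts discarded.

- The set $Q\cap M(y)$ is divided between the two children of $y$. If $y$ is a leaf, this set is a single part.
- If $Q=M(x)$, or if $x'$ lies below $y$, the remaining part is $M(x)\setminus M(y)$.
- Otherwise, let $y^*$ be the lowest common ancestor of $y$ and $x'$, with children $y_1$ toward $y$ and $y_2$ toward $x'$. The remaining parts are $M(x)\setminus M(y^*)$, $M(y_1)\setminus M(y)$, and $M(y_2)\setminus M(x')$.

A split partitions $Q$ into between two and five pieces. Its *length* is one plus the distance from $x$ to $y$. Repeatedly splitting parts produces a *splitting tree* of $Q$, whose leaves partition $Q$. We allow the tree with no splits.

### 2.3 | The algorithm

An exact dynamic program keeps a selection for every vector of boundary supplies. We keep one only for each vector in a short list. The list rounds supplies down, and the loss is repaired by using (1) to add a cheap selection on one smaller piece. If some repair gains a lot, coarse rounding is harmless. If no repair gains much, then the supply from each cheap piece is close to the best available at that price, which the algorithm has already computed. We choose the rounding unit in proportion to the largest gain.

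Let $T$ have depth at most $h\ge1$ and width at most $\omega\ge1$, and let $0<\varepsilon\le1$. Suppose that all option weights are below $2^\Lambda$, where $\Lambda\ge1$. Suppose also that each atom has at most $p$ options in each of the *weight ranges* $\{0\},[1,2),[2,4),\dots$. Put

$$K=\left\lceil\frac{4\omega(4h+5)}{\varepsilon}\right\rceil,\qquad J=\max\{j: j!\le25^K\},\qquad \Theta=\{0,1,2,4,\dots,2^{h+\Lambda}\}.$$

Note that $J=O(K/\log K)$.

We first shorten the table entries. Given an integer vector with $m$ entries, the algorithm of Frank and Tardos [12] finds in polynomial time an integer vector with entries of $O(m^3)$ bits, such that every combination with coefficients in $\{0,\pm1\}$ keeps its sign. For each node $v$, apply it to the vector consisting of $g_v$ and all entries $s_o(v,A)$. This preserves nonnegativity and every comparison between entries, supplies, and the threshold of $v$. Thus, it does not change which families are covers. Let $U$ consist of $1$ and the larger powers of two up to the largest possible supply. After this step, $|U|\le f(\omega,p)(2^h\Lambda)^{O(1)}$.

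For each piece $Q$, the algorithm computes a family $\mathcal F(Q)$ and the values

$$\beta(Q,v,A,\theta)=\max\{\phi_Y(v,A):Y\in\mathcal F(Q),\ b(Y)\le2\theta\}\tag{3}$$

for $v\in\partial Q$, $A\subseteq\partial Q$, and $\theta\in\Theta$. An empty maximum is $0$. A *sketch* of $Q$ consists of the following data.

1. A splitting tree of $Q$ whose splits have total length at most $K$.
2. For each $v\in\partial Q$: a splitting tree of $Q$ formed by at most $J$ of these splits, numbers $\theta_v\in\Theta$ and $u_v\in U$, and an integer $j_v$ with $|j_v|\le2^{2h+3}$.
3. For each $v\in\partial Q$ and each leaf $R$ of its tree with $v\in\partial R$: a set $A\subseteq\partial R$ and a *term*. The term is $\beta(R,v,A,\theta_v)$. If $R$ is an atom, it may instead be $s_o(v,A)$ for an option $o$ of $R$ with $\theta_v/2<b(o)\le K(\theta_v+1)$.

Let $\sigma_v$ be the sum of the terms of $v$. The sketch defines the vector $z(v)=u_v(\lfloor\sigma_v/u_v\rfloor+j_v)$. Let $Z(Q)$ be the set of vectors defined by sketches of $Q$. Algorithm 1 keeps one selection for each such vector and each order, in a family $\mathcal R(Q)$.

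**Algorithm 1.** BuildCover

```
 1: for each piece Q, in increasing order of its number of atoms, do
 2:     if Q is an atom then
 3:         F(Q) ← the simple selections on Q.
 4:     else
 5:         F(Q) ← all admissible unions X_1 ∪ ... ∪ X_r, where Q_1,...,Q_r
                    are the parts of a split of Q and X_i ∈ R(Q_i).
 6:     end if
 7:     Compute the values (3) and the set Z(Q). Let R(Q) ← ∅.
 8:     for each order π of ∂Q and each z ∈ Z(Q) do
 9:         For each v ∈ ∂Q, let Y_v be a lightest member of F(Q) with
            φ(v,π) ≥ z(v). Skip (π,z) if F(Q) is empty or some Y_v is missing.
10:         For each Y ∈ F(Q), form the union of Y with all Y_v such that
            φ_Y(v,π) < z(v). Add a lightest of these unions to R(Q).
11:     end for
12: end for
```

**Proposition 1.** *Algorithm 1 takes $f(\omega,p)(2^h\Lambda)^{O(\omega/\varepsilon)}$ time, multiplied by a polynomial in the encoding length of the system.*

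*Proof.* A split of length $\ell$ is described by the path from the top of the piece to $y$, which takes $O(\ell)$ bits. Five more bits tell which parts are split again. Hence, item 1 of a sketch has $2^{O(K)}=2^{O(\omega h/\varepsilon)}$ possibilities.

Each tree in item 2 takes $O(J)$ further bits. The interval in item 3 contains the weights of $O(p\log K)$ options. Thus, all trees in item 2 and all choices in item 3 take

$$O\bigl(\omega J(\omega+\log p+\log\log K)\bigr)$$

bits. Since $J=O(K/\log K)$, this is at most $K+f(\omega,p)$. The numbers $\theta_v,u_v,j_v$ together have $f(\omega,p)(2^h\Lambda)^{O(\omega)}$ possibilities.

This bounds $|Z(Q)|$, and $|\mathcal R(Q)|\le\omega!\,|Z(Q)|$. There are $2^{O(h)}$ pieces and splits, and line 5 combines at most five families at a time. The bound follows. ■

**Proposition 2.** *For every piece $P$, the family $\mathcal F(P)$ is a $(1+\varepsilon)$-cover of $P$.*

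*Proof.* Given a simple admissible selection, we split $P$ recursively according to where its weight lies. We then give each node a budget for one repair. The budgets are small in total, but large enough that the pieces exceeding them fit in a sketch. The details are in Appendix A. ■

Taking $h=O(\log n)$, $\omega=6w+6$, $p=2$, and $\Lambda=L$ gives the following theorem.

**Theorem 1.** *For $0<\varepsilon\le1$, the WTSS problem with unequal influence on graphs of treewidth at most $w$ has a $(1+\varepsilon)$-approximation algorithm that runs in $f(w)L^{O(w/\varepsilon)}$ time.*

## 3 | FIXED-PARAMETER APPROXIMATION FOR THE WTSS PROBLEM

Algorithm 1 is much faster on shallow trees. We therefore cut $T$ into layers, and use the covers computed in one layer as the options of the layer above. To keep the number of options small, we use a form of the box covering theorem of Bárány and Lehel [4]. Write $x\vee y$ for the coordinatewise maximum.

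**Lemma 2.** *There is a computable function $\kappa$ with the following property. Given a finite set $S\subseteq\mathbb Z^m$, one can find at most $\kappa(m)$ pairs $x,y\in S$ such that each point of $S$ is at most $x\vee y$ for one of these pairs. The time is $f(m)$ times a polynomial in the input length.*

*Proof.* See Appendix B. ■

Given a $\rho$-cover of a set with at most $\omega$ boundary nodes, treat each weight range separately. Apply Lemma 2 to the tables $\phi_X$, regarded as vectors with $\omega2^\omega$ entries, and keep the unions of the resulting pairs. By (1), each old member is replaced by a union whose table is at least as large. Unions from the range $[c,2c)$ have weights in $[c,4c)$, and unions from the range $\{0\}$ have weight $0$. Thus, we obtain a $4\rho$-cover with at most $p=2\kappa(\omega2^\omega)$ members in each range. We call this step *thinning*.

**Lemma 3.** *Let $P$ be partitioned into $P_1,\dots,P_r$, and let $\mathcal F_i$ be a $\rho$-cover of $P_i$. Form a new system with external nodes $\partial P$ and one atom for each $i$. This atom has node set $\partial P_i$, and its options are the members $Y\in\mathcal F_i$, with weights $b(Y)$ and tables $\phi_Y$. Take a $2$-cover of all atoms of the new system, and replace each member by the union of its options. The result is a $2\rho$-cover of $P$.*

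*Proof.* Let $X$ be simple and admissible on $P$, and put $z=\phi_X(\cdot,\pi)$. Lemma 1 gives an order $\tau$ satisfying (2). Replace each $X_i$ by a member of $\mathcal F_i$ that has weight at most $\rho\,b(X_i)$ and delivers $\phi_{X_i}(\cdot,\tau)$ under $\tau$. By Lemma 1, this simple selection of the new system delivers $z$. Hence, so does a member of the $2$-cover of weight at most $2\rho\,b(X)$.

Any selection that delivers a vector in the new system satisfies (2) for some order. By (1), condition (2) still holds when the options chosen at each atom are replaced by their union. So the union is admissible, delivers the same vector in the original system, and is no heavier. ■

**Theorem 2.** *For every rational $\rho>1$, the WTSS problem with unequal influence on graphs of treewidth at most $w$ has a deterministic $\rho$-approximation algorithm that runs in*

$$f(w)\,L^{O(1+w/\log\rho)}$$

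*time. In particular, ratio $2^w$ is achievable in $f(w)L^{O(1)}$ time.*

*Proof.* For $\rho<16$, apply Theorem 1 with $\varepsilon=\min\{1,\rho-1\}$. Otherwise, let $d=\lfloor(\log\rho-1)/3\rfloor$.

Try every node weight $B$ as the largest weight in an optimal target set. Delete the option of selecting any node heavier than $B$, and replace each other weight by $\lceil nb_v/B\rceil$. For the correct $B$, rounding increases the weight of that target set by at most $B$ in the original units. Thus, it suffices to find an $8^d$-approximation for the new weights. Every selection now has weight at most $n^2$. We abandon a value of $B$ if one of the covers below turns out to be empty.

Let $T$ be the tree of Section 2.2, with depth $H=O(\log n)$, and put $h=\lceil H/d\rceil$. For $i=d-1,\dots,0$, we compute an $8^{d-i}$-cover of $M(x)$ for each internal vertex $x$ at depth $ih$. Truncate the subtree of $x$ after $h$ levels. Each of its leaves is an original atom or already has a thinned $8^{d-i-1}$-cover. Form the system of Lemma 3, run Algorithm 1 with $\varepsilon=1$, take unions, and thin the result. This loses a factor of $2\cdot4=8$, as required.

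Contraction does not change the boundaries of pieces. So in each call $\omega\le6w+6$, $p\le f(w)$, and $\Lambda=O(\log n)$. By Proposition 1, a call takes

$$f(w)\,n^{O(w/d)}(\log n)^{O(w)}L^{O(1)}$$

time. Since $(\log n)^{O(w)}\le f(w)\,n$ and there are polynomially many calls, the theorem follows. ■

## 4 | HARDNESS OF APPROXIMATING THE WTSS PROBLEM

One construction gives both of our lower bounds. It combines several known devices: testing an equation with two complementary thresholds [5], placing several equations in the digits of one number [10], composing a monotone circuit with itself [2], and simulating directed edges [8]. The useful point is that composition multiplies the gap without increasing the treewidth.

### 4.1 | A family of instances

Let $\Psi$ be a constraint satisfaction instance with $m$ constraints over the alphabet $[N]=\{1,\dots,N\}$, where $N\ge2$. Each constraint involves at most three variables, and each variable $x$ occurs in $\deg(x)\ge1$ constraints. Put $D=m+\sum_x\deg(x)\le4m$. Let $\mathrm{viol}(\mathbf a)$ be the number of constraints violated by an assignment $\mathbf a$. Fix integers $1\le q\le m$ and $d\ge1$.

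We first build a circuit $\Phi$. Its wires have positive integer strengths. A gate is true when the total strength of its true incoming wires reaches its threshold. The inputs form one *block* for each variable and one for each constraint.

- The block of a variable $x$ has an input $(x,a)$ of weight $\deg(x)$ for each $a\in[N]$.
- The block of a constraint $C$ has an input $(C,\bar a)$ for each assignment $\bar a$ to its variables. Its weight is $1$ if $\bar a$ satisfies $C$, and $2$ otherwise.

Each block feeds an OR gate.

Partition the constraints into $q$ nonempty groups of size at most $\lceil m/q\rceil$. The blocks of a group are those of its constraints and their variables. Within a group, number the pairs $(C,x)$ with $x$ occurring in $C$ as $e(C,x)=0,1,2,\dots$, and assign the labels

$$\lambda(x,a)=a\sum_{C}N^{e(C,x)},\qquad\lambda(C,\bar a)=-\sum_x\bar a_xN^{e(C,x)}.$$

Let $S=1+\max|\lambda|$, and let $t$ be the number of blocks of the group. Add two gates with threshold $tS$. Each input of these blocks feeds the first with strength $S+\lambda$ and the second with strength $S-\lambda$. Suppose exactly one input is true in each of these blocks. Then both gates are true if and only if the labels of the true inputs sum to zero. Since values differ by less than $N$, this happens if and only if the true inputs agree on all variables.

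The output of $\Phi$ is the AND of all the other gates. Let $\Phi^1=\Phi$. Obtain $\Phi^d$ from $\Phi$ by replacing each input with the output of a separate copy of $\Phi^{d-1}$. An input of $\Phi^d$ is a $d$-tuple of inputs of $\Phi$, and its weight is the product of their weights.

Now regard the gates and inputs of $\Phi^d$ as nodes. Give each input threshold $1$, and add a wire of strength $1$ from the output to each input. Replace a wire of strength $s$ from $u$ to $v$ by a new cycle $c_1c_2c_3c_4$ and the edges $uc_1$ and $c_3v$. Node $c_3$ has threshold $2$, and the other three have threshold $1$. The influence of $c_3$ on $v$ is $s$, and all other influences are $1$. To obtain equal influence instead, use $s$ separate cycles for the wire. Every node that is not an input receives a weight one larger than the total weight of the inputs. Call this instance $I(\Psi,q,d)$.

**Proposition 3.** *The instance $I(\Psi,q,d)$ has the following properties.*

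*(i) Its treewidth is at most $2q+3$. Its encoding length is $(mN)^{O(d)}$, or $(mN)^{O(d)}N^{O(m/q)}$ with equal influence. Only its weights depend on which tuples satisfy the constraints.*

*(ii) Each assignment $\mathbf a$ gives a target set $X_{\mathbf a}$ of weight $(D+\mathrm{viol}(\mathbf a))^d$. This set does not depend on the weights.*

*(iii) If every assignment violates at least $m/3$ constraints, then every target set has weight at least $\Gamma D^d$, where $\Gamma=(1+q/(24m))^d\ge2^{dq/(24m)}$.*

*Proof.* Deleting the $2q$ group gates and the output of $\Phi$ leaves a forest. So $\Phi$ has treewidth at most $2q+2$. The same holds for $\Phi^d$, whose copies are joined at single nodes. Adding the final output to every bag accounts for the new wires. Each cycle, together with the ends of its wire, fits in an extra bag of six nodes. Strengths are at most $N^{O(m/q)}$, and (i) follows.

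Suppose only inputs are selected. If the tail of a wire is active, its cycle becomes active. If the tail is inactive, the cycle stays inactive, because $c_3$ needs two active neighbors. Hence, until the output becomes active, no further input is activated, and the process evaluates the circuit. If the output becomes active, then all inputs, gates, and cycles follow. Thus, a set of inputs is a target set exactly when it satisfies $\Phi^d$. By the choice of weights, an optimal target set contains only inputs.

The inputs that agree with $\mathbf a$ satisfy $\Phi$ and have weight $D+\mathrm{viol}(\mathbf a)$. Their $d$-tuples form $X_{\mathbf a}$, which proves (ii).

For (iii), take a set of inputs satisfying $\Phi$. It meets every block. Choose one of its inputs for each variable, obtaining an assignment. The violated constraints meet at least $(m/3)/\lceil m/q\rceil\ge q/6$ groups. In each such group, some block has two true inputs, or a true constraint input has weight $2$. A constraint block of either kind exceeds its share of $D$ by at least $1$, and it belongs to one group. A variable block with two true inputs exceeds its share by at least $\deg(x)$, and it belongs to at most $\deg(x)$ groups. So the total weight is at least $D+q/6$. The copies in $\Phi^d$ have disjoint inputs, so its minimum satisfying weight is the $d$th power of that of $\Phi$. Since $D\le4m$, this proves (iii). ■

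### 4.2 | Lower bounds on the running time

We use the following consequence of the theorem of Bafna, Karthik, and Minzer [3]. Under ETH, there is a constant $\zeta$ such that no algorithm running in $f(m)N^{o(m/\log^\zeta m)}$ time distinguishes two kinds of instances with $m$ binary constraints over $[N]$: those that are satisfiable, and those in which every assignment satisfies at most half of the constraints.

**Theorem 3.** *Assume ETH, and let $\zeta$ be as above.*

*(a) Let $r(w)$ and $t(w)$ be computable positive integer functions with $r(w)t(w)=o(w/\log^\zeta w)$. No algorithm for the WTSS problem achieves ratio $2^{r(w)}$ in $f(w)L^{t(w)}$ time on graphs of treewidth at most $w$, even with equal influence.*

*(b) Let $w(k)$ be a computable integer function with $5\le w(k)\le k$ for $k\ge5$. With unequal influence, no algorithm that is given $k$ achieves ratio $1+w(k)/k$ in $f(k)L^{o(k/\log^\zeta k)}$ time on graphs of treewidth at most $w(k)$.*

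*Proof.* By Proposition 3, any ratio below $\Gamma$ distinguishes the two kinds of instances $\Psi$.

For (a), take $q=m$, $w=2m+3$, and $d=25r(w)$, with equal influence. Then $\Gamma>2^{r(w)}$. The total time would be $f(m)N^{O(r(w)t(w))}$, contradicting [3].

For (b), we may assume $m\ge5$. Take $k=m$, $w=w(k)$, $q=\lfloor(w-3)/2\rfloor\ge w/6$, and $d=150$. Then $\Gamma\ge1+150q/(24m)>1+w/k$ and $L=(mN)^{O(1)}$. This again contradicts [3]. ■

Taking $t$ constant in (a) rules out ratio $2^{w/\log^{\zeta+1}w}$ in fixed-parameter time. Writing $k=w/\varepsilon$ in (b) shows that the exponent in Theorem 1 is optimal up to a factor polylogarithmic in $w/\varepsilon$.

## 5 | FORMULATIONS OF THE WTSS PROBLEM

Fix a graph, its influences, and its thresholds. A *formulation* is a polyhedron in the node variables $x$ and any auxiliary variables, whose projection contains the incidence vector of every target set. As in [22], its constraints do not depend on the weights. Its *size* is its number of inequalities. It has *gap at most $\rho$* if, for all weights $b$, the minimum of $b^Tx$ over it is at least $1/\rho$ times the minimum weight of a target set.

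We need two published results. A *conical $r$-junta* is a sum of nonnegative functions, each depending on at most $r$ variables.

The first is due to Grigoriev [14] and Schoenebeck [23]. There are a positive integer $C_0$ and a constant $\eta>0$ such that, for every large $k$, some system of $C_0k$ parity equations on triples of $k$ Boolean variables has these properties:

- Every assignment violates at least a third of the equations.
- There is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\eta k$ that is nonnegative on conical $\eta k$-juntas, has $\tilde{\mathbb E}[1]=1$, and has $\tilde{\mathbb E}[\mathrm{viol}\cdot P]=0$ whenever $\deg P\le\eta k-3$.

The second is due to Kothari, Meka, and Raghavendra [16, Theorem 1.7]. There are constants $c_1,C_1>0$ and, for each power of two $N$, a function $\chi:[N]^2\to\{\pm1\}$ with the following property. Let $F:\{\pm1\}^{k'}\to\mathbb R_{\ge0}$ have mean $1$, and let $N\ge(k')^{C_1}$. If $F+1/k'$ is not a conical $r$-junta, then the matrix

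$$\bigl(F(\chi(a_1,y_1),\dots,\chi(a_{k'},y_{k'}))\bigr)_{\mathbf a,\mathbf y\in[N]^{k'}}$$

has nonnegative rank at least $N^{c_1(r-8\deg F)}$.

**Theorem 4.** *There is a constant $c>0$ with the following property. Let $w\ge5$ and $\rho>1$ satisfy $w/\log\rho\ge1/c$. For infinitely many $n$, there is an $n$-node instance of treewidth at most $w$ for which every formulation with gap at most $\rho$ has size at least*

$$n^{cw/\log\rho}.$$

*For $\rho\ge2$ these instances have equal influence. For $\rho<2$ they use unequal influence.*

*Proof.* Put

$$k=\left\lceil\frac{w}{\min\{1,\log\rho\}}\right\rceil,\quad m=C_0k,\quad q=\left\lfloor\frac{w-3}2\right\rfloor,\quad d=\lceil576\,C_0\max\{1,\log\rho\}\rceil.$$

Then $dq/(24m)\ge2\log\rho$, so $\Gamma\ge\rho^2$. Also $k/d=\Theta(w/\log\rho)$. For small enough $c$, it follows that $\eta k\ge48d$ and that the parity system above exists.

Let $N$ be a large power of two. For $\mathbf y\in[N]^k$, define an instance $\Psi_{\mathbf y}$ over $[N]$ with one constraint for each parity equation. An assignment $\mathbf a$ satisfies the constraint if the bits $z_i=\chi(a_i,y_i)$ satisfy the equation. Variables that occur in no equation are ignored in the construction. The instances $I(\Psi_{\mathbf y},q,d)$ differ only in their weights $b_{\mathbf y}$. They have treewidth at most $w$ and $N\le n\le N^{O(d)}$ nodes. If $\rho\ge2$, then $m/q\le6C_0$, so this also holds with equal influence.

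Consider a formulation of size $s$ and gap at most $\rho$. By Proposition 3(iii), it satisfies $b_{\mathbf y}^Tx\ge\rho D^d$ for every $\mathbf y$. By Proposition 3(ii), the slack of this inequality at $X_{\mathbf a}$ is

$$F(z)=(D+\mathrm{viol}(z))^d-\rho D^d,\qquad z_i=\chi(a_i,y_i).$$

Fix a lift of each $X_{\mathbf a}$ to the formulation. By Farkas' lemma, the slack is a nonnegative combination of the $s$ slacks of this lift and the constant $1$, with coefficients depending only on $\mathbf y$. Thus, as in Yannakakis [24], the matrix of these values has nonnegative rank at most $s+1$.

The function $F$ is positive, since $\mathrm{viol}\ge m/3\ge q/6$, and it has degree at most $3d$. On the other hand,

$$\tilde{\mathbb E}[F]=(1-\rho)D^d<0.$$

Scale $F$ to have mean $1$, and choose $k'\ge k$ so large that $\tilde{\mathbb E}[F]+1/k'<0$. Then $F+1/k'$ is not a conical $\eta k$-junta. This remains true after adding $k'-k$ unused variables, because they can be fixed to constants. The added variables only duplicate rows and columns of the matrix. Hence, for all large $N$,

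$$s+1\ge N^{c_1(\eta k-24d)}\ge N^{c_1\eta k/2}\ge n^{\Omega(k/d)}.$$

This proves the theorem. ■

Fix $t\ge1$, let $w$ be large, and take $\rho=2^{cw/(2t)}$. Theorem 4 shows that formulations of size $f(w)n^t$ have worst-case gap $2^{\Omega(w/t)}$, even with equal influence. Taking $\rho=2$ shows that tight formulations need size $n^{\Omega(w)}$. This matches the size $n^{O(w)}$ obtained for equal influence by converting the dynamic program of [5] into a polyhedron in the standard way [18].

## 6 | CONCLUSIONS

We have shown that the WTSS problem on graphs of treewidth $w$ can be approximated within any ratio $\rho>1$ with exponent $O(1+w/\log\rho)$, even with unequal influence. Under ETH, this exponent is optimal up to polylogarithmic factors, in the sense of Theorem 3. In the range of Theorem 4, weight-independent linear formulations need an exponent of the same order. Thus, the tight formulations known for trees and cycles have no counterpart on graphs of bounded treewidth whose size is a polynomial of fixed degree, even if a constant gap is allowed.

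Two questions remain. First, our algorithms use the weights when deciding what to keep, so they do not produce formulations. We do not know whether there is a formulation of size $f(w)n^{O(1)}$ whose gap depends only on $w$. Second, the function $f$ in Theorems 1 and 2 is far too large for computation, and it would be useful to reduce it to $2^{w^{O(1)}}$.

## APPENDIX A: PROOF OF PROPOSITION 2

*Proof.* We use induction on the number of atoms of $P$. The claim is immediate for an atom. Otherwise, fix a simple admissible selection $X$ on $P$ and an order $\pi$ of $\partial P$. Apply Lemma 1 to the partition of $P$ into atoms, with $z=\phi_X(\cdot,\pi)$, to obtain an order $\tau$ of $V(P)$. In this proof, "delivers" always refers to $\tau$.

For $Q\subseteq P$, let $X_Q$ be the restriction of $X$, and put

$$\mu(Q)=b(X_Q),\qquad s_Q(v)=s_{X_Q}(v,\tau).$$

Both quantities are additive in $Q$. We have $s_P(v)\ge\phi_X(v,\pi)$ on $\partial P$. Every inner node $v$ of $Q$ has $s_Q(v)=s_P(v)\ge g_v$, so $X_Q$ delivers $s_Q$ by Lemma 1. The induction hypothesis therefore gives, for every piece $Q\subsetneq P$,

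$$\text{some member of }\mathcal F(Q)\text{ of weight at most }2\mu(Q)\text{ delivers }s_Q.\tag{A1}$$

We must find a member of $\mathcal F(P)$ of weight at most $(1+\varepsilon)\mu(P)$ that delivers $s_P$.

**Step 1: A splitting tree.** Split $P$ recursively until only atoms remain. A piece $Q$ with $\mu(Q)>0$ is split at the deepest vertex $y$ with $\mu(Q\cap M(y))>\mu(Q)/2$. A piece with $\mu(Q)=0$ is split at its top. Let $\mathcal H$ be the resulting family of pieces, including $P$. Let $\mathcal H'$ consist of its members that are not atoms, and let $\ell(Q)$ be the length of the split of $Q\in\mathcal H'$. Every child of $Q$ that is not an atom has weight at most $\mu(Q)/2$.

Follow the chain of members containing a fixed atom. The depth of their tops never decreases. Whenever the atom lies below the splitting vertex of $Q$, this depth increases by at least $\ell(Q)$, or by at least $\ell(Q)-1$ at the last step. So the lengths of these splits sum to at most $h+1$. The atoms below the splitting vertex carry at least half of $\mu(Q)$. Summing over atoms with their weights gives

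$$\sum_{Q\in\mathcal H'}\ell(Q)\mu(Q)\le2(h+1)\mu(P).\tag{A2}$$

**Step 2: Repair budgets.** We use the decrement rule of Misra and Gries [19], in its mergeable form [1]. Define numbers $\delta(Q)\ge0$ from the bottom up, with $\delta=0$ on atoms. For $R\subseteq Q$ in $\mathcal H'$, the *residual* of $R$ at $Q$ is

$$r_Q(R)=\max\Bigl\{0,\ \mu(R)-\sum_{R'\in\mathcal H:\ R\subseteq R'\subseteq Q}\delta(R')\Bigr\}.$$

Choose $\delta(Q)$ to be the least nonnegative number such that

$$\sum_{R\in\mathcal H':\ R\subseteq Q,\ r_Q(R)>0}\ell(R)\le K.\tag{A3}$$

If $\delta(Q)>0$, then by minimality, members of total length greater than $K$ lose the full amount $\delta(Q)$ from their residuals at this step. Each $R$ loses at most $\mu(R)$ over all steps. Hence, $K\sum_Q\delta(Q)\le2(h+1)\mu(P)$ by (A2).

For $v\in V(P)$, let $\mathcal H_v=\{Q\in\mathcal H:v\in\partial Q\}$. If $R\subseteq Q$ both belong to $\mathcal H_v$, then so does every member between them. Put

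$$t_v=\sum_{Q\in\mathcal H_v}\Bigl(\delta(Q)+\frac{\mu(Q)}K\Bigr).$$

Each member belongs to at most $\omega$ of the families $\mathcal H_v$. Also, (A2) implies $\sum_{Q\in\mathcal H}\mu(Q)\le(2h+3)\mu(P)$. Therefore,

$$\sum_vt_v\le\frac{\omega(4h+5)}K\,\mu(P)\le\frac\varepsilon4\,\mu(P).\tag{A4}$$

Let $\theta_v$ be the least element of $\Theta$ that is at least $\lfloor t_v\rfloor$. Then $\theta_v/2\le t_v<\theta_v+1$.

**Step 3: Rounded supplies.** Call $Q\in\mathcal H_v\setminus\{P\}$ *light for $v$* if $\mu(Q)\le t_v$. For such $Q$, let $\beta_v(Q)$ be the value (3) with $\theta=\theta_v$ and with $A$ the set of $\tau$-predecessors of $v$ in $\partial Q$. Since $\mu(Q)$ is an integer, $\mu(Q)\le\theta_v$. So (A1) gives $\beta_v(Q)\ge s_Q(v)$.

Let $\gamma_v$ be the largest value of $\beta_v(Q)-s_Q(v)$ over the light pieces, and let $Q_v$ attain it. If there is no light piece, put $\gamma_v=0$ and leave $Q_v$ undefined. Let $u_v\in U$ be the largest power of two not exceeding $\max\{1,\gamma_v/2^h\}$. Rounding an integer down to a multiple of $u_v$ loses at most $\gamma_v/2^h$. Also, $\gamma_v<2^{h+1}u_v$.

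For $Q\in\mathcal H$, define $z_Q(v)$ as follows.

- If $Q=Q_v$, it is $\beta_v(Q)$ rounded down to a multiple of $u_v$.
- If $Q$ is any other atom, it is $s_Q(v)$ rounded down in the same way.
- Otherwise, it is the sum of the values at the children of $Q$.

Each $z_Q(v)$ is a sum of at most $2^h$ rounded numbers, so the total loss is at most $\gamma_v$. The use of $\beta_v(Q_v)$ gains exactly $\gamma_v$. Hence, $z_Q(v)$ is a multiple of $u_v$ with

$$|z_Q(v)-s_Q(v)|\le\gamma_v,\qquad\text{and}\qquad z_Q(v)\ge s_Q(v)\ \text{ if }\gamma_v=0\text{ or }Q_v\subseteq Q.\tag{A5}$$

**Step 4: For $Q\in\mathcal H\setminus\{P\}$, the restriction of $z_Q$ to $\partial Q$ belongs to $Z(Q)$.** For $v\in\partial Q$, put

$$\mathcal W_v=\{R\in\mathcal H'\cap\mathcal H_v:\ R\subseteq Q,\ \mu(R)>t_v\}.$$

This family is closed under taking ancestors up to $Q$, so its splits form a splitting tree of $Q$. For $R\in\mathcal W_v$, we have $r_Q(R)\ge\mu(R)-t_v>0$. By (A3), the splits of $\bigcup_v\mathcal W_v$ have total length at most $K$. They form item 1 of the sketch.

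We next show that $|\mathcal W_v|\le J$. Suppose $\mathcal W_v\ne\emptyset$, so that $t_v>0$. For $R\in\mathcal W_v$, let $n_R$ be the number of members of $\mathcal W_v$ contained in $R$. We claim that

$$\mu(R)\ge t_v(n_R+1)/2.$$

This is clear if $R$ has no child in $\mathcal W_v$. If it has at least two, add their inequalities. If it has exactly one, say $R'$, use $\mu(R)\ge2\mu(R')\ge\mu(R')+t_v$.

The definition of $t_v$ gives $\sum_{R\in\mathcal W_v}\mu(R)\le Kt_v$. Hence, $\sum_Rn_R\le2K$. This sum also equals the sum, over $\mathcal W_v$, of one plus the depth below $Q$. Every member has at most five children, so the $i$th member in breadth-first order contributes at least $\log_5i$. Thus, $|\mathcal W_v|!\le25^K$, as required.

Use the splits of $\mathcal W_v$ and the numbers $\theta_v,u_v$ in item 2. For a leaf $R$ of this tree, take $A$ to be the set of $\tau$-predecessors of $v$ in $\partial R$. There are three cases.

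*Case 1.* If $v\notin\partial R$, then $v\notin V(R)$, because $v\in\partial Q$. So $s_R(v)=0$, and there is no term.

*Case 2.* If $R$ is light for $v$, use the term $\beta_v(R)$. It differs from $s_R(v)$ by at most $\gamma_v$.

*Case 3.* Otherwise, $R$ is an atom with $\theta_v/2\le t_v<\mu(R)\le Kt_v<K(\theta_v+1)$. The option chosen by $X$ is allowed in item 3, and it gives the term $s_R(v)$.

There are at most $2^h$ leaves. By (A5),

$$|z_Q(v)-\sigma_v|\le(2^h+1)\gamma_v<2^{2h+2}u_v.$$

Since $z_Q(v)$ is a multiple of $u_v$, an allowed value of $j_v$ produces it.

**Step 5: The algorithm attains the rounded supplies.** We show from the bottom up that, for $Q\in\mathcal H\setminus\{P\}$, some member of $\mathcal R(Q)$ delivers $z_Q$ and has weight at most

$$\mu(Q)+\sum_{v:\ Q_v\subseteq Q}2\theta_v.\tag{A6}$$

If $Q$ is an atom, let $Y=X_Q$. Otherwise, let $Y$ be the union of the members already found for the children of $Q$.

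Consider an inner node $v$ of $Q$. Every member of $\mathcal H_v$ meets $Q$ and does not contain it, so it is a proper subset of $Q$. By (A5), the values of $v$ at the children sum to $z_Q(v)\ge s_Q(v)\ge g_v$. Lemma 1 now shows that $Y$ is admissible, and hence $Y\in\mathcal F(Q)$. It also shows that $\phi_Y(v,\tau)\ge z_Q(v)$ for each $v\in\partial Q$, unless $Q_v=Q$.

If $Q_v=Q$, then by (3), a member of $\mathcal F(Q)$ of weight at most $2\theta_v$ supplies $\beta_v(Q)\ge z_Q(v)$ to $v$. By Step 4, Algorithm 1 considers the vector $z_Q$ with the order induced by $\tau$. By (1), line 10 stores a selection that delivers $z_Q$, and its weight is at most (A6).

Finally, form $Y$ in the same way for $Q=P$. No node has $Q_v=P$, so $Y\in\mathcal F(P)$ delivers $z_P$, and $z_P\ge s_P$ by (A5). By (A4),

$$b(Y)\le\mu(P)+4\sum_vt_v\le(1+\varepsilon)\mu(P).$$

This completes the induction. ■

## APPENDIX B: PROOF OF LEMMA 2

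The existence of the pairs follows from [4]. We include an argument because we need to compute them. It follows the fractional covering approach of [15,20].

*Proof.* Let $r=2^{2^m}+1$. Applying the Erdős–Szekeres theorem once for each coordinate shows that any sequence of $r$ points has a three-term subsequence that is monotone in every coordinate. Its middle term is at most the coordinatewise maximum of the other two.

Draw the sequence independently from any distribution on $S$. By a union bound, three independent points $x,z,y$ satisfy $z\le x\vee y$ with probability at least $\delta=r^{-3}$. By the minimax theorem, there is a distribution $\nu$ on pairs such that every $z\in S$ satisfies $z\le x\vee y$ with $\nu$-probability at least $\delta$. We can compute $\nu$ by linear programming.

For each coordinate, sort the pairs in the support of $\nu$ by that coordinate of $x\vee y$. Cut the list greedily into consecutive groups, each of which is a single pair or has probability less than $\delta/m$. Two consecutive groups together have probability at least $\delta/m$, so there are at most $2m/\delta+1$ groups. Call two pairs equivalent if they lie in the same group for every coordinate, and keep one pair from each class. This keeps at most $\kappa(m)=(2m/\delta+1)^m$ pairs.

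Fix $z\in S$. In each coordinate $i$, at most one group contains both a value below $z_i$ and a value at least $z_i$. Such a group is not a single pair, so these groups have total probability less than $\delta$. Hence, some pair with $z\le x\vee y$ avoids all of them. Every equivalent pair satisfies the same inequality, including the one that was kept. ■
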